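\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\Weff}{\mathbf{W}_{\textrm{eff}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\textrm{T}}
\newcommand{\Eub}{\overline{E}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{The largest short-time control energy exponent\\ of generically weighted temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A temporal network can need far less control energy than its static counterpart when the duration $h$ of its snapshots is short.
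The scaling laws proposed to explain this assume that every snapshot is controllable by itself.
Here we determine what remains when only the whole sequence is controllable.
With $N$ nodes and one driver node, the worst-case energy of a controllable static network diverges as $h^{-(2N-1)}$ when $h\to0$.
We construct undirected temporal networks for which it diverges as $h^{-(N^2-3N+5)}$, for all nonzero link weights.
We then prove that this exponent is the largest possible when link and self-loop weights are generic, for directed or undirected networks with any number of snapshots.
The bound follows from a volume law: for such weights, the volume reachable with unit energy shrinks no faster than in a static network.
For tuned weights, no bound in terms of $N$ alone exists.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The energy needed to steer a network grows quickly as the time allowed for control shrinks.
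For static linear systems this growth is well understood.
Seidman showed that the worst-case energy over a time $h\to0$ is of order $h^{-(2K+1)}$, where $K$ is the highest power of the system matrix needed in Kalman's rank condition \cite{Seidman}.
With $N$ nodes and one driver node, the exponent is therefore $2N-1$ for every controllable network.
Later work has examined the energy in other time regimes \cite{Yan,Duan} and refined the short-time expansion of the Gramian spectrum \cite{TZ}.

Temporal networks, whose links change from one snapshot to the next, can be much cheaper to control \cite{LiScience}.
One explanation is that a link of varying weight acts as a virtual driver node \cite{ZSY}.
A quantitative account was given by Li, Cornelius, Liu, Wang and Barab\'asi \cite{Li}.
For snapshots of short duration $h$, their numerical fits give a worst-case energy of about $h^{-N}$, against about $h^{-2N}$ for the static counterpart.
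They also argue that the scaling is largely set by the first and last snapshots.

As Ref.~\cite{Li} points out, this analysis requires each snapshot to be controllable by itself.
At fine time resolution, however, snapshots are sparse and disconnected, and controllability emerges only from the sequence \cite{LiScience}.
Whether such a sequence is controllable has been studied by graph methods, in discrete time \cite{Posfai} and in continuous time \cite{ZhangXia}.
For its short-time energy, we know of no earlier bound on the exponent in terms of $N$ alone, and of no example exceeding the static value.

Here we show that the exponent can be quadratic in $N$, and we find its exact maximum for generic link and self-loop weights.
The energy advantage of temporal networks thus cannot be extended to all controllable sequences.
A comparison of reachable volumes does extend, and it is this comparison that fixes the maximum.

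\section{Control Energy and Its Exponents}

We use the model of Refs.~\cite{LiScience,Li}.
There are $N\geq2$ nodes and $M$ snapshots, each lasting a time $h$.
During snapshot $m$ the state obeys
\begin{equation}
\dot{\x}(t)=\A_m\x(t)+\B\mathbf{u}(t),
\end{equation}
where the columns of $\B$ are the coordinate vectors $\be_i$ of $p<N$ distinct driver nodes.
The effective Gramian is
\begin{equation}
\label{gramian}
\Weff=\sum_{m=1}^M\Ph_m\W_m\Ph_m^\T,\qquad
\W_m=\int_0^h\e^{t\A_m}\B\B^\T\e^{t\A_m^\T}\mathrm{d}t,
\end{equation}
with $\Ph_m=\e^{h\A_M}\cdots\e^{h\A_{m+1}}$ and $\Ph_M=\mathbf{I}$.
Let $\eta_1\geq\cdots\geq\eta_N$ be its eigenvalues.
The least energy $\frac12\int\|\mathbf{u}\|^2\mathrm{d}t$ needed to reach a unit vector from the origin is, in the worst direction, $\Eub=1/(2\eta_N)$.
We call the network \emph{controllable} if $\det\Weff$ does not vanish identically in $h$.

Throughout, the network is fixed and $h\to0^+$.
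The letter $C$ denotes positive constants independent of $h$, and $\asymp$ means equality up to such factors.
For positive semidefinite matrices, $\asymp$ refers to their quadratic forms.
The matrix $\Weff/h$ is analytic in $h$, is positive semidefinite for both signs of $h$, and equals $M\B\B^\T$ at $h=0$.
By Rellich's theorem its eigenvalues can be chosen analytic \cite{Kato}, and being nonnegative they vanish to even orders.
For a controllable network we therefore have integers $d_k$ with
\begin{equation}
\label{exponents}
\eta_k\asymp h^{2d_k+1},\qquad 0=d_1=\cdots=d_p<d_{p+1}\leq\cdots\leq d_N.
\end{equation}
Hence $\Eub\asymp h^{-\gamma}$, where $\gamma=2d_N+1$ is an odd integer, at least $3$.
Unequal durations $\theta_mh$ with fixed $\theta_m>0$ need no separate treatment, since $\theta_m$ can be absorbed into $\A_m$.

A controllable static network with one driver node has $d_k=k-1$ \cite{Seidman,TZ}, so that
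\begin{equation}
\label{static}
\eta_1\cdots\eta_k\asymp h^{k^2},\qquad\gamma=2N-1.
\end{equation}
If the last snapshot of a temporal network is controllable, then $\Weff\succeq\W_M$ gives $\gamma\leq2N-1$.
We make no such assumption below.

A \emph{pattern} is a sequence of graphs $G_1,\ldots,G_M$ on the node set $V$, together with the driver nodes.
For $u\neq v$, the link weight $\A_m(v,u)$ may be nonzero only if $u\to v$ is an arc of $G_m$.
In an undirected pattern, each link consists of two opposite arcs with one common weight.
Every node also has a self-loop weight $\A_m(v,v)$, which describes its own dynamics \cite{Cowan}.
The link and self-loop weights of all snapshots are independent real parameters.
A pattern is controllable if some choice of weights makes it so.
A property holds for \emph{generic} weights if it holds outside the zero set of a nonzero polynomial in these parameters.

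\section{Temporal Networks with a Quadratic Exponent}
\label{sec:example}

Let node $0$ be the only driver node, and call the other nodes $1,\ldots,n$, where $n=N-1$.
The first snapshot has the single link $\{0,1\}$.
For $j=1,\ldots,n-1$ we then append two snapshots:
\begin{equation}
\label{pattern}
\begin{array}{ll}
\text{snapshot $2j$:}&\text{the path } j,\ j-1,\ \ldots,\ 1,\ j+1;\\
\text{snapshot $2j+1$:}&\text{the single link }\{0,j\}.
\end{array}
\end{equation}
For $N=4$ the five snapshots are $0$--$1$, $1$--$2$, $0$--$1$, $2$--$1$--$3$ and $0$--$2$.

\begin{theorem}
\label{thm:example}
For all nonzero link weights and all self-loop weights, the undirected pattern~(\ref{pattern}) is controllable, with
\[
\eta_1\asymp h,\qquad\eta_2,\ldots,\eta_{N-1}\asymp h^3,\qquad\Eub\asymp h^{-(N^2-3N+5)}.
\]
Every odd exponent between $3$ and $N^2-3N+5$ is attained in the same way by some undirected pattern with one driver node and $2N-3$ snapshots.
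\end{theorem}

The proof is in SI Sec.~\ref{si:example}.
The mechanism is as follows.
After snapshot $2j-1$, the nodes $0,\ldots,j$ can be set arbitrarily.
The next contact of the driver is with node $j$, which is among them.
This contact adds a new dimension only through the coupling of order $h^j$ between the two ends of the intervening path.
The factors $h,h^2,\ldots,h^{n-1}$ multiply, and they all fall on one direction, because the driver touches every node but one directly.

Theorem~\ref{thm:example} includes the Laplacian matrices with self-loops used in Ref.~\cite{Li}.
For the sizes simulated there, $N=8$ and $N=20$, it gives $\gamma=45$ and $\gamma=345$, against the static values $15$ and $39$.
The static counterpart $M^{-1}\sum_m\A_m$ is connected, and so is controllable for generic weights (Lemma~\ref{lem:volume} in the SI, with $M=1$).
The temporal network is then more expensive than its counterpart by a factor of order $h^{-(N-2)(N-3)}$.

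The exponent cannot be read from the first and last snapshots.
For $N\geq4$, replace the link $\{0,1\}$ of the third snapshot by $\{0,n\}$.
This change of one link in an inner snapshot lowers $\gamma$ from $N^2-3N+5$ to $3$ (see SI Sec.~\ref{si:example}).

\section{A Volume Law Determines the Largest Exponent}

One might expect longer or denser sequences to accumulate still more small factors.
For generic weights they cannot.

\begin{theorem}
\label{thm:bound}
Consider any controllable pattern, directed or undirected, with one driver node and any number of snapshots.
For generic link and self-loop weights and small $h$,
\begin{equation}
\label{volume}
\eta_1\cdots\eta_k\geq Ch^{k^2}\qquad(k=1,\ldots,N).
\end{equation}
Consequently $\gamma\leq N^2-3N+5$.
\end{theorem}

The states reachable with unit energy form an ellipsoid with semi-axes $(2\eta_k)^{1/2}$.
By Eqs.~(\ref{static}) and~(\ref{volume}), its largest $k$-dimensional section shrinks no faster than in a static network, for every $k$.
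The case $k=N$ reads $d_1+\cdots+d_N\leq\binom N2$.
Since $d_2,\ldots,d_{N-1}\geq1$, we get
\[
d_N\leq\binom N2-(N-2),
\]
which is the stated bound on $\gamma$.
A static network divides the total $\binom N2$ as $0,1,\ldots,N-1$, while pattern~(\ref{pattern}) puts as much of it as possible on one direction.
By Theorems~\ref{thm:example} and~\ref{thm:bound}, the exponents that occur for generic weights with one driver node are exactly $3,5,\ldots,N^2-3N+5$.

The proof of Eq.~(\ref{volume}) has an analytic part and a combinatorial part.
We represent the $N$ controlled dimensions by tokens, which enter at the driver, move along links, and occupy distinct nodes at the end of each snapshot.
Suppose that the nodes of a snapshot are numbered so that tokens move only upward.
We show that the corresponding minor of the propagator vanishes to an order no greater than the total displacement of the tokens (SI Secs.~\ref{si:zeros} and~\ref{si:minors}).
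Counting links would not suffice here, because the leading terms can cancel when several tokens pass through one node.
We then use the dual variables of a minimum-cost flow to number the nodes in every snapshot, so that the displacements add up to at most $\binom N2$ (SI Sec.~\ref{si:M}).

The same argument bounds the number of links that controllability requires.
Here a link is counted once for each snapshot in which it is kept.

\begin{corollary}
\label{cor:links}
Every controllable pattern with one driver node (and free self-loops) remains controllable after deleting all but at most $\binom N2$ suitably chosen links.
Pattern~(\ref{pattern}) has exactly $\binom N2$ links, and none can be deleted.
\end{corollary}

\section{More Driver Nodes and Tuned Weights}

Additional driver nodes improve the worst case only by reducing the number of nodes that remain to be controlled (see SI Sec.~\ref{si:p}).

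\begin{theorem}
\label{thm:p}
For any controllable pattern with $p<N$ driver nodes and generic link and self-loop weights,
\[
\gamma\leq(N-p)(N-p-1)+3.
\]
For every $N$ and $p$, some undirected pattern attains this bound.
\end{theorem}

The restriction to generic weights in Theorems~\ref{thm:bound} and~\ref{thm:p} cannot be dropped (see SI Sec.~\ref{si:tuned}).

\begin{theorem}
\label{thm:tuned}
For every $M\geq3$ there is a controllable undirected temporal network with three nodes, one driver node, $M$ snapshots and real weights of unrestricted sign, for which $\gamma=2M-1$.
\end{theorem}

\section{Discussion}

Table~\ref{tab} collects the results.
They do not contradict Ref.~\cite{Li}, whose snapshots are all controllable, but they show that this hypothesis is essential.
Without it, temporality can raise the exponent from linear to quadratic in $N$, with no tuning of the weights.
The effect can also be seen under the hypothesis, at finite $h$.
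Weak links can be added to pattern~(\ref{pattern}) to make every snapshot generically controllable.
By continuity, if they are weak enough, they hardly change $\Eub$ on a prescribed compact range of small positive $h$.

Our upper bounds use self-loops that are free parameters, and weights that are independent between snapshots.
They do not cover self-loops tied to the link weights, as in a Laplacian, or a small set of matrices that recur.
For Laplacian dynamics Theorem~\ref{thm:example} still applies, but we do not know whether its exponent is the generic maximum.
We also leave open the maximum when $M$ is much smaller than $N$.

\begin{table}[ht]
\caption{Largest exponent $\gamma$ in $\Eub\asymp h^{-\gamma}$, as $h\to0$, among controllable networks with $N$ nodes and one driver node.}
\label{tab}
\begin{tabular}{lcc}
\hline\hline
Networks & Largest $\gamma$ & Source\\ \hline
Static & $2N-1$ & Ref.~\cite{Seidman}\\
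Temporal, last snapshot controllable & $2N-1$ & $\Weff\succeq\W_M$\\
Temporal, generic link and self-loop weights & $N^2-3N+5$ & Theorems~\ref{thm:example} and~\ref{thm:bound}\\
Temporal, arbitrary weights, $N=3$ & unbounded & Theorem~\ref{thm:tuned}\\
\hline\hline
\end{tabular}
\end{table}

\section{Supplementary Information}

For a power series $F$ in $h$, we write $\ord F$ for the lowest power with a nonzero coefficient.
The coefficients may be polynomials in other variables.
We write $\X[T,S]$ for the submatrix of $\X$ with rows $T$ and columns $S$.

\appendix

\section{Control energy of the extremal networks}
\label{si:example}

We prove Theorem~\ref{thm:example} for a family that includes pattern~(\ref{pattern}).
Choose $0\leq q\leq n-1$ and integers $\ell_1,\ldots,\ell_{n-1}$, with $\ell_j=0$ for $j\leq q$ and $1\leq\ell_j\leq j$ for $j>q$.
For $j=1,\ldots,n$, snapshot $2j-1$ has the single link $\{0,v_j\}$, where $v_1=1$.
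If $\ell_j=0$, snapshot $2j$ has no links and $v_{j+1}=j+1$.
Otherwise snapshot $2j$ is the path $j,j-1,\ldots,j-\ell_j+1,j+1$, and $v_{j+1}=j$.

In both cases $v_{j+1}$ is at distance $\ell_j$ from $j+1$ in snapshot $2j$.
The list $v_1,\ldots,v_n$ contains each of $1,\ldots,n-1$.
The sum $\ell=\sum_j\ell_j$ can take every value from $0$ to $\binom n2$, and pattern~(\ref{pattern}) is the case $\ell_j=j$.
We show that $\gamma=2\ell+3$.

\subsection{Reduction to a square matrix}

In an even snapshot the driver is isolated, so $\W_{2j}\asymp h\,\be_0\be_0^\T$.
In snapshot $2j-1$, with link weight $w\neq0$,
\[
\e^{t\A_{2j-1}}\be_0=(1+O(t))\,\be_0+wt(1+O(t))\,\be_{v_j}.
\]
Since $1$ and $s=t/h$ are linearly independent on $[0,1]$, this gives
$\W_{2j-1}\asymp h\,\be_0\be_0^\T+h^3\be_{v_j}\be_{v_j}^\T$.
Define
\[
\g_j=\Ph_{2j-1}\be_{v_j},\qquad\K=(\be_0,\ h\g_1,\ \ldots,\ h\g_n).
\]
We have $\Ph_M\be_0=\be_0$ and $\Ph_{m-1}\be_0=\Ph_m\e^{h\A_m}\be_0$.
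By downward induction, each $\Ph_m\be_0$ is a combination of the columns of $\K$ with bounded coefficients.
Substituting in Eq.~(\ref{gramian}), we obtain
\begin{equation}
\label{KK}
\Weff\asymp h\,\K\K^\T.
\end{equation}

\subsection{The determinant}

Let $\omega_j$ be the exterior product $\be_0\wedge\g_1\wedge\cdots\wedge\g_j$, computed for the network truncated after snapshot $2j-1$.
Only nodes $0,\ldots,j$ have had links by then.
Thus $\omega_j=\alpha_j\,\be_0\wedge\cdots\wedge\be_j$, with $\alpha_1=1$ and $\det\K=h^n\alpha_n$.

Put $\mathbf{P}=\e^{h\A_{2j}}$, $\mathbf{Q}=\e^{h\A_{2j+1}}$ and $v=v_{j+1}$.
Passing from $j$ to $j+1$ multiplies $\g_1,\ldots,\g_j$ by $\mathbf{QP}$ and appends the vector $\be_v$.
The matrix $\mathbf{P}$ preserves the line of $\be_0$, and $\mathbf{Q}$ preserves the plane of $\be_0$ and $\be_v$.
Hence $\be_0\wedge\be_v=(1+O(h))\,\mathbf{QP}\be_0\wedge\mathbf{Q}\be_v$, and
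\[
\omega_{j+1}=(1+O(h))\ \mathbf{QP}\left(\omega_j\wedge\mathbf{P}^{-1}\be_v\right),
\]
where $\mathbf{QP}$ acts on every factor.
Both $\mathbf{P}$ and $\mathbf{Q}$ preserve the span of $\be_0,\ldots,\be_{j+1}$, with determinant $1+O(h)$ there.
Therefore
\begin{equation}
\label{alpha}
\alpha_{j+1}=(1+O(h))\ \alpha_j\ \mathbf{P}^{-1}(j+1,v).
\end{equation}
The leading term of the entry $\mathbf{P}^{-1}(j+1,v)$ is $(-h)^{\ell_j}/\ell_j!$ times the product of the weights on the path.
So $|\det\K|\asymp h^{n+\ell}$, and Eq.~(\ref{KK}) gives $d_1+\cdots+d_N=n+\ell$.

\subsection{The individual eigenvalues}

Since $\g_j\to\be_{v_j}$ and the $v_j$ include $1,\ldots,n-1$, the matrix $\K$ has an $n\times n$ minor of order $n-1$.
Hence $d_1+\cdots+d_n\leq n-1$.
By Eq.~(\ref{exponents}), $d_2=\cdots=d_n=1$, and so $d_N=\ell+1$.
For $\ell=\binom n2$ we get $\gamma=n(n-1)+3=N^2-3N+5$.
\done

For the rewired network of Sec.~\ref{sec:example}, Eq.~(\ref{KK}) holds unchanged, and $v_1,\ldots,v_n$ is a permutation of $1,\ldots,n$.
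Thus $|\det\K|\asymp h^n$ and $\gamma=3$.

Finally, pattern~(\ref{pattern}) has $n+\binom n2=\binom N2$ links.
The bound $\Weff\preceq Ch\K\K^\T$ remains valid when some weights are zero.
Deleting a path link makes $\det\K=0$, by Eq.~(\ref{alpha}).
After deleting the link of snapshot $2j-1$, the bound holds without the column $h\g_j$.
In both cases $\Weff$ is singular, which proves the second part of Corollary~\ref{cor:links}.

\section{An output constrained at both ends of a snapshot}
\label{si:zeros}

We need a count of zeros of the kind used in P\'olya's two-point interpolation problem \cite{Polya}.
Let $f$ be a nonzero real polynomial of degree $\rho$.
Let $z_i$ and $\kappa_i$ be the numbers of distinct zeros of $f^{(i)}$ in $(0,1)$ and in $\{0,1\}$, respectively.
Rolle's theorem gives $z_{i+1}\geq z_i+\kappa_i-1$ for $i<\rho$, and $z_\rho=\kappa_\rho=0$.
Summing over $i$,
\begin{equation}
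\label{rolle}
z_0+\kappa_0+\cdots+\kappa_\rho\leq\rho.
\end{equation}

\begin{lemma}
\label{lem:zeros}
Let $(\A,\ba)$ be a real controllable pair with one input, and let $\mathcal P$ and $\mathcal Q$ be fixed subspaces of its state space.
Let $\xi(h)$ be a real vector, analytic at $h=0$, with
\[
\xi(0)\neq0,\qquad\xi(h)\in\mathcal P,\qquad\e^{h\A^\T}\xi(h)\in\mathcal Q.
\]
Then for some integer $i\geq0$,
\[
\ord\int_0^h(h-t)^i\,\xi(h)^\T\e^{t\A}\ba\ \mathrm{d}t\ \leq\ \dim\mathcal P+\dim\mathcal Q-1.
\]
\end{lemma}

\noindent\textit{Proof.}
For $j\geq0$ put $Y_j(s)=\xi(h)^\T\e^{hs\A}\A^j\ba$.
This is a power series in $h$ whose coefficients are polynomials in $s$, and $\partial_sY_j=hY_{j+1}$.

\textit{Boundary relations.}
Let $D_0$ be the set of $j\geq0$ for which the linear form $\zeta\mapsto\zeta^\T\A^j\ba$, restricted to $\mathcal P$, is not in the span of the forms with smaller $j$.
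Define $D_1$ in the same way from $\mathcal Q$.
Then $|D_0|\leq\dim\mathcal P$ and $|D_1|\leq\dim\mathcal Q$.
For $s\in\{0,1\}$ and $j\notin D_s$, the hypotheses on $\xi$ give
\begin{equation}
\label{boundary}
Y_j(s)=\sum_{i<j}c_{sji}\,Y_i(s),
\end{equation}
with constants $c_{sji}$ independent of $h$.

\textit{Orders.}
Let $\nu_j=\ord Y_j$ and $\mu_j=\min_{i\leq j}\nu_i$.
From $\partial_sY_j=hY_{j+1}$ we have $\nu_j\leq\nu_{j+1}+1$.
By controllability, $\nu_j=0$ for some $j$.
So all $\mu_j$ are finite, and they decrease to $0$.
Call $j\geq1$ a \emph{drop} if $\mu_j<\mu_{j-1}$.
At a drop,
\[
\mu_{j-1}>\mu_j=\nu_j\geq\nu_{j-1}-1\geq\mu_{j-1}-1,
\]
so $\mu_j=\mu_{j-1}-1$ and $\nu_{j-1}=\mu_{j-1}$.
In particular there are exactly $\nu_0$ drops.
Divide them into maximal runs $\{\alpha+1,\ldots,\alpha+\rho\}$ of consecutive integers.
We always include an initial run with $\alpha=0$, which has $\rho=0$ if $1$ is not a drop.

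\textit{One run.}
Let $f(s)$ be the coefficient of $h^{\mu_\alpha}$ in $Y_\alpha$.
Then $f^{(i)}$ is the coefficient of $h^{\mu_\alpha-i}$ in $Y_{\alpha+i}$.
It is nonzero for $i=\rho$, and it is zero for $i=\rho+1$ because $\alpha+\rho+1$ is not a drop.
Thus $f$ has degree $\rho$.

Let $j$ belong to the run, with $j\notin D_s$.
Every term on the right of Eq.~(\ref{boundary}) has order greater than $\mu_j$, so $f^{(j-\alpha)}(s)=0$.
For the initial run this also holds at $j=0$, where the sum is empty.

We now count the pairs $(j,s)$ with $s\in\{0,1\}$ and $j\in D_s$.
By Eq.~(\ref{rolle}), a run other than the initial one contributes at least $2\rho-\rho=\rho$ pairs.
The initial run together with $j=0$ contributes at least $2(\rho+1)-(\rho-z)=\rho+z+2$ pairs, where $z$ is the number of distinct zeros of its polynomial in $(0,1)$.
Adding over the runs,
\[
\dim\mathcal P+\dim\mathcal Q\geq\nu_0+z+2.
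\]

\textit{The moment.}
The polynomial $f$ of the initial run is the leading coefficient of $Y_0$.
It changes sign at most $z$ times in $(0,1)$, so it is not orthogonal there to all polynomials of degree at most $z$.
Hence $\int_0^1(1-s)^if(s)\,\mathrm{d}s\neq0$ for some $i\leq z$.
The integral in the lemma equals $h^{i+1}\int_0^1(1-s)^iY_0(s)\,\mathrm{d}s$.
Its order is $i+1+\nu_0\leq\dim\mathcal P+\dim\mathcal Q-1$.
\done

\section{Minors of the propagator for one acyclic snapshot}
\label{si:minors}

In a directed graph, a node set $S$ is \emph{linked} to a node set $T$ if there is a bijection $\sigma:S\to T$ with a directed path from each $u\in S$ to $\sigma(u)$.
The paths may have length zero and may intersect.

\begin{lemma}
\label{lem:minors}
Consider a directed graph on a finite set of integers, in which every arc $u\to v$ has $u<v$.
Let the diagonal entries of $\A$ and its entries on the arcs be independent indeterminates, and let all other entries be zero.
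For $|S|=|T|$, the minor $F_{T,S}=\det\e^{h\A}[T,S]$ is nonzero if and only if $S$ is linked to $T$.
In that case
\[
\ord F_{T,S}\leq\Delta:=\sum_{x\in T}x-\sum_{u\in S}u.
\]
\end{lemma}

\noindent\textit{Proof.}
An entry $\e^{h\A}(x,u)$ vanishes unless there is a path from $u$ to $x$.
So a nonzero minor yields a linking.
For the converse and the bound we use induction on $|S|$, the empty minor being $1$.

Let $\sigma$ be a linking and $v=\min S$.
Nodes smaller than $v$ do not affect the minor, and we delete them.
Put $\lambda=\A(v,v)$.
If $v\in T$, then $\sigma(v)=v$ and $F_{T,S}=\e^{h\lambda}F_{T\setminus v,\,S\setminus v}$, and we are done by induction.

Suppose that $v\notin T$.
For $x\in T$ let $\xi_x=\pm F_{T\setminus x,\,S\setminus v}$ be the cofactors of column $v$, and put $\xi_x=0$ for $x\notin T$.
These do not involve $\lambda$, and
\begin{equation}
\label{cofactor}
\sum_x\xi_x\,\e^{h\A}(x,v)=F_{T,S},\qquad
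\sum_x\xi_x\,\e^{h\A}(x,u)=0\quad(u\in S\setminus v).
\end{equation}
By induction $\xi_{\sigma(v)}\neq0$.
Let $b$ be the largest node reachable from $v$ with $\xi_b\neq0$.
Then $S\setminus v$ is linked to $T\setminus b$, and induction gives
\begin{equation}
\label{xib}
\ord\xi_b\leq\Delta-(b-v).
\end{equation}

Let $R$ be the set of nodes in $(v,b]$ that are reachable from $v$.
Put $\A_R=\A[R,R]$ and $\ba=\A[R,\{v\}]$, and let $\xi_R$ be the restriction of $\xi$ to $R$.
For a column in $R\cup\{v\}$, only nodes $x\in R$ contribute to the sums in Eq.~(\ref{cofactor}), and all paths to them stay in $R\cup\{v\}$.
Therefore $\e^{h\A_R^\T}\xi_R$ vanishes on $S\cap R$, and variation of constants gives
\begin{equation}
\label{duhamel}
F_{T,S}=\int_0^h\e^{\lambda(h-t)}\,\xi_R^\T\e^{t\A_R}\ba\ \mathrm{d}t.
\end{equation}

The pair $(\A_R,\ba)$ is controllable for generic values of its entries.
To see this, take distinct diagonal entries, and give nonzero weight only to the arcs of a tree rooted at $v$ that spans $R\cup\{v\}$.
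The left eigenvector of $\A_R$ for the eigenvalue $\A(x,x)$ is then nonzero exactly on the nodes of $R$ on the tree path to $x$.
This path contains exactly one child of $v$, so the eigenvector is not orthogonal to $\ba$.

Now give real values to all indeterminates except $\lambda$, such that $(\A_R,\ba)$ is controllable and $\xi_b$ keeps its order.
This cannot lower the order of $F_{T,S}$.
Let $q\leq\ord\xi_b$ be the least order of an entry of $\xi_R$.
Apply Lemma~\ref{lem:zeros} to $h^{-q}\xi_R$, with $\mathcal P$ and $\mathcal Q$ the coordinate subspaces of $T\cap R$ and $R\setminus S$.
Up to the factor $h^q$, the integral in that lemma is the coefficient of $\lambda^i/i!$ in Eq.~(\ref{duhamel}).
Hence
\[
\ord F_{T,S}\leq\ord\xi_b+|T\cap R|+|R\setminus S|-1.
\]
The sets $\sigma^{-1}(T\cap R)$ and $R\setminus S$ are disjoint and lie in $[v,b]$.
So $|T\cap R|+|R\setminus S|-1\leq b-v$, and Eq.~(\ref{xib}) gives $\ord F_{T,S}\leq\Delta$.
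\done

\section{The volume law for $M$ snapshots and one driver node}
\label{si:M}

Let $c$ be the driver node.
In a \emph{routing} of $k$ tokens, each token is created at $c$ in some snapshot.
In that snapshot and in every later one it follows a directed walk, possibly of length zero.
No two tokens may occupy the same node at the end of a snapshot.
Routings are a continuous-time analogue of the independent time-respecting paths of Ref.~\cite{Posfai}.

Given $N\times r_m$ matrices $\K_m$ with $\sum_mr_m=N$, let $\X=(\Ph_M\K_M,\ldots,\Ph_1\K_1)$.
This matrix is built from the empty one by the steps $\X\mapsto(\K_m,\e^{h\A_m}\X)$.
Applying the Cauchy--Binet formula at each step gives
\begin{equation}
\label{CB}
\det\X=\sum_{S_1,\ldots,S_{M-1}}\ \prod_{m=1}^M\det\left(\K_m,\e^{h\A_m}\right)[S_m,\ Z_m\cup S_{m-1}].
\end{equation}
Here $Z_m$ indexes the columns of $\K_m$, the sets $S_m\subseteq V$ have size $r_1+\cdots+r_m$, and $S_0=\emptyset$, $S_M=V$.

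We also use the following inequality, valid for any $p$.
If the columns of $\X$ are the final states produced from the origin by inputs $\mathbf{u}_1,\ldots,\mathbf{u}_N$, then
\begin{equation}
\label{hadamard}
|\det\X|\leq(\det\Weff)^{1/2}\prod_{i=1}^N\|\mathbf{u}_i\|_{L^2}.
\end{equation}
Indeed, column $i$ of $\Weff^{-1/2}\X$ has norm at most $\|\mathbf{u}_i\|_{L^2}$, and Hadamard's inequality applies.
If $\Weff$ is singular, both sides vanish.

\begin{lemma}
\label{lem:volume}
If a pattern on $N\geq1$ nodes has a routing of $N$ tokens, then $\ord\det\Weff\leq N^2$ for some choice of weights.
\end{lemma}

We prove the lemma in the next three subsections and then deduce Theorem~\ref{thm:bound}.

\subsection{Numbering the nodes}

Let $r_m$ be the number of tokens that the given routing creates in snapshot $m$.
We keep these numbers fixed.
Consider flows $f_m\geq0$ on the arcs of $G_m$ and occupations $0\leq s_m(v)\leq1$, with $s_0=0$ and $s_M=1$, subject to
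\begin{equation}
\label{flow}
\sum_uf_m(u\to v)-\sum_uf_m(v\to u)=s_m(v)-s_{m-1}(v)-r_m\delta_{vc}.
\end{equation}
The routing gives a solution.
Minimizing the total flow, summed over all arcs and snapshots, is a minimum-cost flow problem with integer data.
It therefore has an integer optimum \cite{AMO}.
Let $L$ be the optimal value, and let $S_m^*$ be the set where $s_m=1$ in this optimum.

Linear programming duality \cite{AMO} supplies potentials $\phi_m(v)$, the multipliers of Eq.~(\ref{flow}), with the following complementary slackness properties.
\begin{enumerate}
\item[(i)] In every optimal solution, $f_m(u\to v)>0$ implies $\phi_m(v)=\phi_m(u)+1$. We call arcs with this equality \emph{tight}.
\item[(ii)] For $1\leq m<M$, we have $\phi_{m+1}\geq\phi_m$ on $S_m^*$ and $\phi_{m+1}\leq\phi_m$ outside $S_m^*$.
\end{enumerate}

Number the nodes $0,\ldots,N-1$ by increasing $\phi_m$, breaking ties by putting nodes outside $S_{m-1}^*$ first.
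Call this numbering $\pi_m$.
Every tight arc of $G_m$ increases $\pi_m$.
For a set $S$, put
\[
\pi_m(S)=\sum_{v\in S}\pi_m(v)=\binom{|S|}2+\#\{(u,v):u\notin S,\ v\in S,\ \pi_m(u)<\pi_m(v)\}.
\]
Suppose that $u\notin S_m^*$, $v\in S_m^*$ and $\pi_m(u)<\pi_m(v)$.
By (ii),
\[
\phi_{m+1}(u)\leq\phi_m(u)\leq\phi_m(v)\leq\phi_{m+1}(v),
\]
and the rule for ties gives $\pi_{m+1}(u)<\pi_{m+1}(v)$.
Hence $\pi_m(S_m^*)\leq\pi_{m+1}(S_m^*)$.
The displacements therefore telescope:
\begin{equation}
\label{telescope}
\sum_{m=1}^M\left[\pi_m(S_m^*)-\pi_m(S_{m-1}^*)\right]\leq\pi_M(V)=\binom N2.
\end{equation}

\subsection{Choosing the inputs}

We generate $r_m$ inputs in snapshot $m$ by attaching an auxiliary directed chain
\[
-r_m\to\cdots\to-2\to-1\to c,
\]
with its own arc and self-loop weights.
Let $Z_m=\{-r_m,\ldots,-1\}$, let $\hat{\A}_m$ be the enlarged matrix, and take $\K_m=\e^{h\hat{\A}_m}[V,Z_m]$.
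Then $(\K_m,\e^{h\A_m})=\e^{h\hat{\A}_m}[V,Z_m\cup V]$.

Column $-j$ of $\K_m$ is the state of the original network produced during snapshot $m$ by the input
\[
u(t)=\hat{\A}_m(c,-1)\ \e^{t\hat{\A}_m}(-1,-j)=O(t^{j-1}),\qquad0\leq t\leq h.
\]
Its $L^2$ norm is $O(h^{j-1/2})$.
The product of the norms of all $N$ inputs is thus $O(h^{J-N/2})$, where $J=\sum_m\binom{r_m+1}2$.
By Eq.~(\ref{hadamard}), Lemma~\ref{lem:volume} follows if, with all weights treated as indeterminates,
\begin{equation}
\label{goal}
\ord\det\X\leq\binom N2+J.
\end{equation}
Indeed, at real weights where the leading coefficient is nonzero, we then have $(\det\Weff)^{1/2}\geq Ch^{\binom N2+N/2}=Ch^{N^2/2}$.

\subsection{Excluding cancellation}

First give opposite arcs distinct indeterminates.
Take a monomial that occurs in the term of Eq.~(\ref{CB}) indexed by $(S_m)$.
It arises from walks leading from $Z_m\cup S_{m-1}$ to $S_m$, and each walk from $Z_m$ enters $V$ at $c$.
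The exponents of the arc weights of $G_m$ therefore solve Eq.~(\ref{flow}), with $s_m$ the indicator of $S_m$.
In particular the monomial determines $(S_m)$, so different terms of Eq.~(\ref{CB}) cannot cancel.
Call the sum of these exponents the \emph{link degree} of the monomial.
It is at least $L$, and by (i), a monomial of link degree $L$ uses only tight arcs of the $G_m$.

Now take the term indexed by $(S_m^*)$, and set to zero the weights of the arcs of each $G_m$ that are not tight.
With $V$ numbered by $\pi_m$, all remaining arcs, including those of the chain, point upward.
Decomposing the optimal integer flow $f_m$ into paths shows that $Z_m\cup S_{m-1}^*$ is linked to $S_m^*$.
By Lemma~\ref{lem:minors}, the $m$th factor is nonzero and has order at most
\[
\pi_m(S_m^*)-\pi_m(S_{m-1}^*)+\binom{r_m+1}2.
\]
By Eq.~(\ref{telescope}), the product contains a monomial in which $h$ has power at most $\binom N2+J$.
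This proves Eq.~(\ref{goal}) for directed patterns.

This monomial has link degree $L$.
The reason is that every tight arc raises $\phi_m$ by one, so the total of a flow on tight arcs is determined by the right side of Eq.~(\ref{flow}).
For an undirected pattern we now identify the weights of opposite arcs, which preserves link degrees.
Two opposite arcs of a snapshot are never both tight.
Distinct monomials of link degree $L$ in $\det\X$ therefore remain distinct, and our monomial survives.
This proves Eq.~(\ref{goal}) and Lemma~\ref{lem:volume}.
\done

\subsection{Proof of Theorem~\ref{thm:bound} and Corollary~\ref{cor:links}}
\label{si:finish}

A controllable pattern has a routing of $N$ tokens.
To see this, choose weights and $h>0$ with $\Weff$ nonsingular.
The spaces $\Ph_m\operatorname{range}(\W_m)$ span $\mathbb R^N$.
So there are matrices $\K_m$ with columns in $\operatorname{range}(\W_m)$ and $\det\X\neq0$.
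These columns are supported on nodes reachable from $c$ in $G_m$.
Choose a nonzero term of Eq.~(\ref{CB}), and in each of its determinants a permutation with nonzero product.
The corresponding paths form a routing.

Fix $1\leq k\leq N$.
Discarding tokens gives a routing of $k$ tokens.
Among all such routings choose one with the fewest moves along arcs, and let $U$ be the set of its $k$ final positions.
We claim that the tokens never leave $U$.
Otherwise take a visited node $v\notin U$ and the last snapshot in which it is visited.
No token occupies $v$ at the end of that snapshot or of any later one.
A token that visits $v$ in that snapshot can thus stop there for good, which saves at least one move.
This proves the claim, and in particular $c\in U$.

Set to zero the weights of all links with an end outside $U$.
Then $\Weff[U,U]$ is the effective Gramian of the pattern induced on $U$.
By Lemma~\ref{lem:volume}, $\ord\det\Weff[U,U]\leq k^2$ for some weights.
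Each Taylor coefficient of this determinant is a polynomial in the weights of the full pattern, so the inequality holds generically.
Eigenvalue interlacing gives $\eta_1\cdots\eta_k\geq\det\Weff[U,U]\geq Ch^{k^2}$, which proves Theorem~\ref{thm:bound}.

For Corollary~\ref{cor:links}, recall that each tight arc increases $\pi_m$ by at least one.
By Eq.~(\ref{flow}), the total of the optimal flow $f_m$ is at most $\pi_m(S_m^*)-\pi_m(S_{m-1}^*)-r_m\pi_m(c)$.
So Eq.~(\ref{telescope}) gives $L\leq\binom N2$.
At most $L$ links carry flow, and they support a routing of $N$ tokens.
By Lemma~\ref{lem:volume} they form a controllable pattern.
\done

\section{The volume law for $p$ driver nodes}
\label{si:p}

Let $\mathcal I$ be the set of driver nodes.
Merge them into one node $c\in\mathcal I$, discarding the links inside $\mathcal I$.
This gives a pattern on $N'=N-p+1$ nodes, whose quantities we mark with a prime.

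The argument of Sec.~\ref{si:finish} gives a routing of $N$ tokens in the original pattern, with tokens created at any driver node.
Keep the $N-p$ tokens that end outside $\mathcal I$, and let each be created at its last visit to $\mathcal I$.
Add one token at $c$ in the last snapshot.
This is a routing of $N'$ tokens in the merged pattern.
By Lemma~\ref{lem:volume}, there are weights $\A'_m$ with $\det\Weff'\geq Ch^{N'^2}$.

Choose weights $\A_m$ for the original pattern that agree with $\A'_m$ outside $\mathcal I$ and satisfy $\sum_{i\in\mathcal I}\A_m(v,i)=\A'_m(v,c)$ for $v\notin\mathcal I$.
Let $\mathbf{D}:\mathbb R^{N'}\to\mathbb R^N$ copy the state of $c$ to all driver nodes and keep the other coordinates.
If the input $u'$ produces the trajectory $\x'$ from the origin, then $\mathbf{D}\x'$ is the trajectory of the original network under the inputs
\[
u_i=u'+(\A'_m\x')_c-(\A_m\mathbf{D}\x')_i\qquad(i\in\mathcal I).
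\]
Since $\|\x'\|_{L^2}\leq Ch\|u'\|_{L^2}$, their norm is at most $C\|u'\|_{L^2}$.

Apply this to $N'$ inputs of unit norm whose final states are orthogonal, with lengths $(\eta'_k)^{1/2}$.
For each $i\in\mathcal I\setminus c$, add the constant input $h^{-1/2}$ at node $i$ during the last snapshot.
Its final state is $h^{1/2}(\be_i+O(h))$.
These $\be_i$ and the range of $\mathbf{D}$ span $\mathbb R^N$, so Eq.~(\ref{hadamard}) gives
\[
\det\Weff\geq Ch^{p-1}\det\Weff'\geq Ch^{p-1+N'^2}.
\]
As before, this bound on $\ord\det\Weff$ then holds for generic weights.
It says that $\sum_kd_k\leq\binom{N'}2$.
Since $d_{p+1},\ldots,d_{N-1}\geq1$, we obtain
\[
\gamma\leq N'^2-3N'+5=(N-p)(N-p-1)+3.
\]
Equality holds for pattern~(\ref{pattern}) on $N'$ nodes together with $p-1$ isolated driver nodes.
This proves Theorem~\ref{thm:p}.
\done

\section{Control energy for three nodes with tuned weights}
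\label{si:tuned}

Take nodes $0,1,2$ with driver node $0$.
Snapshots $1$ and $M$ have the link $\{0,1\}$ with weight $1$.
For $2\leq m\leq M-1$, snapshot $m$ has the link $\{1,2\}$ with weight $w_m$, and a self-loop of weight $-1$ at node $1$.
All other weights are zero.

The derivation of Eq.~(\ref{KK}) gives $\Weff\asymp h\K\K^\T$ with $\K=(\be_0,\ h\Ph_1\be_1,\ h\be_1)$.
Put $\Psi(h)=\Ph_1(2,1)$, so that $\det\K=\pm h^2\Psi$ and $\Psi(0)=0$.
If $\Psi$ is not identically zero, then $(d_1,d_2,d_3)=(0,1,1+\ord\Psi)$.

The part of $\Psi$ that is linear in $w=(w_2,\ldots,w_{M-1})$ is
\[
(1-\e^{-h})\sum_{m=2}^{M-1}w_m\e^{-(m-2)h}.
\]
As $w$ varies, this runs over the span of $(1-\e^{-h})^j$ for $1\leq j\leq M-2$.
Consider the polynomial map that sends $w$ to the coefficients of $h,\ldots,h^{M-2}$ in $\Psi$.
It vanishes at $w=0$, and its derivative there is invertible.
By the inverse function theorem, it takes the value $(0,\ldots,0,\epsilon)$ for some $\epsilon\neq0$.
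For the corresponding weights $\ord\Psi=M-2$, and so $\gamma=2M-1$.
This proves Theorem~\ref{thm:tuned}.
\done

\end{document}
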